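\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[english]{babel}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}

\begin{document}
\title{The Computational Cost of Exact Inference in Hybrid Dynamic Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Brulé showed that a dynamic Bayesian network with Dirac and step-function nodes can simulate a Turing machine, with constant work per step for exact inference on a real RAM. This paper proves that the constant bound does not extend to networks with Gaussian noise and real-valued evidence. Give one stack of that construction noise of any positive rational variance, and observe the pushed bits through Gaussian noise. Deciding exactly whether the posterior probability of the top bit exceeds $1/2$ at time $t$ then takes $2^{t-O(\log t)}$ operations in the worst case. The bound is unconditional, and holds when every real analytic function of boundedly many arguments counts as one operation. In the same model, the cost of exact inference is determined up to polynomial factors for every non-degenerate switching linear Gaussian network with an observed initial state, Gaussian readings of the modes and a threshold output. Exact filtering in an $m$-mode switching Kalman filter takes $m^{t-O(\log t)}$ operations for almost every choice of parameters. None of the lower bounds applies to approximate inference.
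\end{abstract}

\section{Introduction}

Hybrid Bayesian networks contain both discrete and continuous random variables. In the usual conditional linear Gaussian form, each assignment to the discrete variables makes the continuous ones jointly Gaussian. Lauritzen's algorithm \cite{Lauritzen1992} finds exact discrete marginals in such networks. Lerner, Segal and Koller \cite{Lerner2001} extend it to discrete children of continuous parents, with numerical integration as the only source of error.

A dynamic Bayesian network repeats one slice of variables over time. Brulé \cite{Brule2016} simulates a two-stack machine with such a network, storing each stack in a Dirac variable by the encoding of Siegelmann and Sontag \cite{Siegelmann1995} and reading it with a step function. Exact inference for the simulation takes constant work per step on a real RAM. He also remarks that exact moments remain available, up to numerical integration, once Gaussian and softmax nodes are added.

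This raises the question of whether the work can stay constant, or even polynomial, in the presence of noise. The posterior is then typically a mixture of exponentially many Gaussians, as has been known since Ackerson and Fu \cite{Ackerson1970}. That alone is no lower bound, since the forward algorithm for hidden Markov models also sums exponentially many terms and does so in linear time. The known hardness theorems \cite{Cooper1990,LernerParr2001} treat the network as part of the input, and exclude fast algorithms only if $\mathrm{P}\neq\mathrm{NP}$.

The results in this paper are unconditional exponential lower bounds for fixed networks. They apply to exact inference from real-valued evidence, by algorithms that may evaluate any analytic function of boundedly many arguments in one step. In particular, a Gaussian integral with boundedly many parameters has unit cost. One noisy stack from Brulé's construction is already hard, and so is almost every switching Kalman filter. In each case, enumerating the mixture is optimal up to polynomial factors. The proofs show that the derivatives of the posterior with respect to the evidence include exponentially many algebraically independent numbers, while each operation can supply only polynomially many.

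\section{The Model and Main Results}

Algorithms are modeled by the following extension of algebraic computation trees \cite{BenOr1983}. An \emph{analytic tree of arity $r\ge2$} is a rooted ternary tree, possibly infinite, with inputs from an open set $\Omega\subseteq\R^n$. Each internal node applies a \emph{gate}, a real analytic function of at most $r$ arguments with an open domain, to input coordinates or to values computed at its ancestors. The sign of the result selects the next node. A leaf returns yes, no, or a value computed at an ancestor. Every input in $\Omega$ must reach a leaf, with all arguments inside the domains of their gates. The \emph{cost} of an input is the number of gates evaluated.

The gates may differ from node to node, and the tree may depend arbitrarily on the network and on $t$. The model therefore covers, up to a constant factor, real RAM programs with arbitrary real constants, elementary functions and the standard normal distribution function $\Phi$. It also covers the Gaussian--softmax integrals of \cite{Lerner2001} in any fixed dimension. An invertible analytic change of each input coordinate is free, because it can be absorbed into the gates.

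Say that a function $f$ \emph{costs at least $L$ almost everywhere} if, for every analytic tree of arity $r$, the inputs $u$ on which the tree returns $f(u)$ at cost below $L$ have Lebesgue measure zero. Constants in $O(\cdot)$ may depend on the network and on $r$. All upper bounds use only \emph{standard gates}: constants, arithmetic, square roots, $\exp$, $\log$ and $\Phi$.

The first network is the \emph{noisy stack}. The bits $M_1,M_2,\ldots$ are independent and fair, $X_0=0$, and
\[
 X_t\sim N\Big(\frac{X_{t-1}}4+\frac{2M_t+1}4,\ \sigma^2\Big),\qquad
 U_t\sim N(M_t,\nu^2),\qquad
 Y_t=\mathbf 1[X_t>5/8].
\]
Each distribution is conditional on the parents of the node, and only the $U_t$ are observed. When $\sigma=0$, the nodes $X_t$ and $Y_t$ are the push operation and the top-of-stack test of \cite{Brule2016}. Inference takes constant work per step if $\sigma=0$, since then $Y_t=M_t$. It also does so if $\nu=0$, since then the posterior of $X_t$ is a single Gaussian.

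\begin{theorem}\label{thm:stack}
In the noisy stack, let $\sigma^2$ be a positive rational, $\nu>0$ and $t\ge3$. Put $f(u)=P(Y_t=1\mid U_{1:t}=u)$ and $L=2^{t-1}/\binom{t+r}{r}$. Then $f$ costs at least $L$ almost everywhere. Every analytic tree of arity $r$ that decides whether $f(u)>1/2$ for all $u\in\R^t$ has worst-case cost at least $L$. Both tasks can be done at cost $O(2^t)$.
\end{theorem}

The comparison with $1/2$ is the acceptance test used in \cite{Brule2016}.

More generally, a \emph{switching system} has modes $M_t\in\{0,\ldots,m-1\}$, $m\ge2$, which form a Markov chain with positive initial and transition probabilities. Its state $X_t\in\R^d$ starts independently of the modes and satisfies
\[
 X_t\sim N(A_jX_{t-1}+b_j,\ \Sigma_j)\qquad\text{when } M_t=j,
\]
with each $\Sigma_j$ positive definite.

A \emph{threshold network} is a switching system with readings $U_t\sim N(M_t,\nu^2)$, $\nu>0$, and output $Y_t=\mathbf 1[\kappa\cdot X_t>\kappa_0]$, $\kappa\ne0$. The evidence consists of $X_0$ and the readings. For each mode sequence $s$ of length $t$ there is a unique affine function $\ell_s$ with
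\[
 P(Y_t=1\mid X_0=x,\ M_{1:t}=s)=\Phi(\ell_s(x)).
\]
Let $K_t$ be the number of distinct non-constant functions among these $\ell_s$, counting $\ell$ and $-\ell$ once.

\begin{theorem}\label{thm:threshold}
For every threshold network, with arbitrary real parameters, the function $f(x,u)=P(Y_t=1\mid X_0=x,\ U_{1:t}=u)$ costs at least
\[
 K_t\Big/\binom{(m-1)t+r}{r}
\]
almost everywhere. It can be computed at cost $O(t+K_1+\cdots+K_t)$.
\end{theorem}

Thus the cost of reporting all marginals up to time $T$ is $1+K_1+\cdots+K_T$, up to factors polynomial in $T$. For example, let $m=2$ and $X_t\sim N(\lambda X_{t-1}+M_t,1)$. Then $K_t=t+1$ for $\lambda=1$, while $K_t=2^t$ for every rational $\lambda\notin\{0,\pm1\}$.

The last result needs no discrete children of continuous parents. A \emph{switching Kalman filter} is a switching system with $X_0\sim N(\mu_0,\Sigma_{\mathrm{init}})$ whose only evidence is $U_t\sim N(CX_t,\Gamma)$, $U_t\in\R^{d'}$. Both covariances are positive definite. The free parameters of the whole model form a vector $\theta$ in an open convex subset $\Theta$ of a Euclidean space.

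\begin{theorem}\label{thm:kalman}
Fix $m\ge2$ and $d,d'\ge1$. For Lebesgue-almost every $\theta\in\Theta$ and every $t\ge1$, the function $f(u)=P(M_t=0\mid U_{1:t}=u)$ costs at least
\[
 m^{t-1}\Big/\binom{(m-1)t+r}{r}
\]
almost everywhere. For every $\theta$ it can be computed at cost $O(m^t)$.
\end{theorem}

\subsection{Short computations have few independent derivatives}

For $f$ analytic near $u$, the \emph{$N$-jet} of $f$ at $u$ is the list of its partial derivatives at $u$ of orders $0$ to $N$. Let $\tau_N(f,u)$ be the transcendence degree of these numbers over $\Q$. Lower bounds on $\tau_N$ will all come from one observation. If $F\subseteq\R$ is a field, and the field generated over $F$ by the jet has transcendence degree at least $K$ over $F$, then $\tau_N(f,u)\ge K$.

Two standard facts are used repeatedly. A nonzero analytic function on a connected open set vanishes only on a null set. Consequently, analytic functions on such a set that are algebraically independent over a countable field take algebraically independent values over that field almost everywhere.

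The first lemma counts Taylor coefficients, an idea that goes back to work of Hilbert and Ostrowski on superpositions of analytic functions \cite{Ostrowski1920}.

\begin{lemma}\label{lem:value}
If $f$ is analytic on $\Omega\subseteq\R^n$ and $\tau_N(f,u)\ge K$ for almost every $u$, then $f$ costs at least $K/\binom{N+r}{r}$ almost everywhere.
\end{lemma}

\begin{proof}
Take a path from the root with $S\ge1$ gates and ignore the sign tests. Any value computed on the path is an analytic function $g$ on the open set where all its gates are defined. Fix $u$ in this set, and expand each gate about the arguments it receives at $u$. The increment of its value is a power series, without constant term, in the increments of its arguments. Substituting these series into each other gives the following.
\begin{itemize}
\item[$(*)$] The Taylor coefficients of $g$ at $u$ of orders $1$ to $N$ are integer polynomials in the Taylor coefficients of the gates of orders $1$ to $N$. There are at most $J=S\big(\binom{N+r}{r}-1\big)$ of the latter. The polynomials depend only on how the gates are wired.
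\end{itemize}
Adding the value $g(u)$ gives $\tau_N(g,u)\le J+1\le S\binom{N+r}{r}$.

On each connected component of the common domain of $f$ and $g$, the difference $f-g$ vanishes either identically or only on a null set. There are countably many paths and components, so all these null sets may be discarded. If the tree returns $f(u)$ at a remaining input $u$, then the function $g$ that it returns agrees with $f$ near $u$. Hence $\tau_N(f,u)\le S\binom{N+r}{r}$.
\end{proof}

For standard gates the count can be improved. All Taylor coefficients of such a gate lie in the field generated by its arguments, its value and, in the case of $\Phi$, its first derivative. Hence $\tau_N(g,u)\le n+2S$, and the bound becomes $(K-n)/2$. With these gates, the proofs below show that computing the marginal costs $\Theta(2^t)$ in Theorem~\ref{thm:stack} and $\Theta(m^t)$ in Theorem~\ref{thm:kalman}.

A tree that only decides an inequality need not compute either side. It must still compute something that vanishes on the boundary, though possibly to very high order. The next proof handles this by moving to a nearby level set, as Bürgisser \cite{Burgisser2004} does for polynomials.

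\begin{lemma}\label{lem:decision}
Let $h$ be analytic on a nonempty open set $D\subseteq\R^{n-1}$, with $\tau_N(h,v)\ge K$ for almost every $v$. Let $\Omega\subseteq D\times\R$ be an open set containing the graph of $h$. If an analytic tree of arity $r$ decides whether $z>h(v)$ at cost at most $S$ for all $(v,z)\in\Omega$, then $S\ge K/\binom{N+r}{r}$.
\end{lemma}

\begin{proof}
Walk down the tree, maintaining a set
\[
 O=\{(v,z): v\in D',\ |z-h(v)|<\varepsilon\}\subseteq\Omega,
\]
with $D'$ an open ball, all of whose points reach the current node. The value $g$ computed at this node is analytic on $O$. If $g$ is identically zero on $O$, follow the zero branch. If $g$ is nonzero at a point of the graph in $O$, shrink $O$ around that point until $g$ has constant sign, and follow that branch. The walk cannot reach a leaf, since $O$ contains inputs with both answers. So within $S$ gates it finds a $g$ that vanishes on the graph in $O$ but not on all of $O$.

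Let $k\ge1$ be least such that $\partial_z^kg$ does not vanish identically on the graph in $O$. Choose $v_0\in D'$ with $\partial_z^kg(v_0,h(v_0))\neq0$ and $\tau_N(h,v_0)\ge K$. Near $(v_0,h(v_0))$, write $g=(z-h(v))^kg_1$ with $g_1$ analytic and nonzero. Then
\[
 g=\pm\rho^k,\qquad \rho=(z-h(v))\,|g_1|^{1/k},
\]
where $\rho$ is analytic and $\partial_z\rho\ne0$ near this point. By the implicit function theorem, $\rho=\delta$ has a solution $z=h_\delta(v)$ that is analytic in $(v,\delta)$ near $(v_0,0)$, with $h_0=h$.

For small $\delta\ne0$, the function $g$ is constant on the graph of $h_\delta$, and $\partial_zg\ne0$ there. Implicit differentiation expresses the derivatives of $h_\delta$ at $v_0$ of orders $1$ to $N$ in terms of those of $g$ at $(v_0,h_\delta(v_0))$, dividing only by powers of $\partial_zg$. By $(*)$, they are the values of rational functions over $\Q$ in at most $J=S\big(\binom{N+r}{r}-1\big)$ variables, and these rational functions do not depend on $\delta$. Any $J+1$ of the rational functions satisfy a nonzero polynomial relation over $\Q$. The corresponding derivatives of $h_\delta$ satisfy it for all small $\delta\neq0$, and hence for $\delta=0$ by continuity. Therefore $K\le\tau_N(h,v_0)\le J+1\le S\binom{N+r}{r}$.
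\end{proof}

\subsection{Gaussian integrals are algebraically independent}

The three lemmas in this subsection are standard consequences of differential algebra and transcendence theory. They are derived here in the forms needed.

\begin{lemma}\label{lem:exp}
Let $R_1,\ldots,R_K\in\CC(x)$, $x=(x_1,\ldots,x_n)$, be rational functions of which no nontrivial integer combination is constant. Then $e^{R_1},\ldots,e^{R_K}$ are algebraically independent over $\CC(x)$, on any open ball of $\R^n$ where they are defined.
\end{lemma}

\begin{proof}
An algebraic relation has the form $\sum_i a_ie^{P_i}=0$, with nonzero rational $a_i$ and rational $P_i$ whose pairwise differences are non-constant. Take a relation of this form with the fewest terms. It has at least two, and after division the first term is $1$. Differentiate with respect to a variable on which $P_2$ depends. The result has fewer terms, so its coefficients vanish, and $a_2'/a_2=-P_2'$. As a function of that variable, the right side has zero residue at every pole. So $a_2$ has no zeros or poles in that variable. Then $a_2'=0$ and $P_2'=0$, a contradiction.
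\end{proof}

The Kolchin--Ostrowski theorem \cite{Ostrowski1946,Kolchin1968} is used in the following form. Let $F\supseteq\CC$ be a field of meromorphic functions on $\CC$ that is closed under differentiation. If meromorphic functions $y_1,\ldots,y_K$ have derivatives in $F$ and are algebraically dependent over $F$, then a nontrivial $\CC$-linear combination of them lies in $F$.

\begin{lemma}\label{lem:phi}
Let $\ell_1,\ldots,\ell_K$ be non-constant real affine functions of one variable $x$, with $\ell_i\ne\pm\ell_j$ for $i\ne j$. Then $\Phi(\ell_1),\ldots,\Phi(\ell_K)$ are algebraically independent over
$F=\CC(x,e^{-\ell_1^2/2},\ldots,e^{-\ell_K^2/2})$.
\end{lemma}

\begin{proof}
The polynomials $q_j=(\ell_j(0)^2-\ell_j^2)/2$ are distinct, have degree two and have no constant term. Let $p_1,\ldots,p_k$ be a basis of the additive group they generate, and put $E_i=e^{p_i}$. Then $F=\CC(x,E_1,\ldots,E_k)$. The $E_i$ are algebraically independent over $\CC(x)$ by Lemma~\ref{lem:exp}, and the $e^{q_j}$ are distinct Laurent monomials in them.

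Suppose the lemma fails. By the Kolchin--Ostrowski theorem, some $G\in F$ satisfies $G'=\sum_j\alpha_je^{q_j}$ with constants $\alpha_j$ not all zero, say $\alpha_1\ne0$. Embed $F$ in the field $\CC(x)((E_1))\cdots((E_k))$ of iterated Laurent series. The termwise rule $(ae^q)'=(a'+q'a)e^q$ defines a derivation of this field that extends differentiation on $F$. So the coefficient $a\in\CC(x)$ of $e^{q_1}$ in $G$ satisfies
\[
 a'+q_1'a=\alpha_1 .
\]
If $a$ had a pole, the left side would have a pole. If $a$ were a nonzero polynomial, the left side would have degree $\deg a+1$. Hence $a=0$, contradicting $\alpha_1\ne0$.
\end{proof}

To pass from functions to particular numbers, consider series $\sum_n a_nz^n/n!$ with rational $a_n$, for which $|a_n|$ and the least common denominator of $a_0,\ldots,a_n$ grow at most exponentially. Suppose a vector of such series solves $y'=A(z)y$, where the entries of $A$ lie in $\Q(z)$ and have no pole at $1$. The Siegel--Shidlovskii theorem \cite{Shidlovskii1989} (see also \cite[Theorem 1.1]{Beukers2006}) says that the transcendence degree over $\Q$ of their values at $1$ equals the transcendence degree of the series over $\CC(z)$.

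\begin{lemma}\label{lem:numbers}
Let $c_1,\ldots,c_K$ be nonzero reals whose squares are distinct rationals. Then the numbers $\int_0^{c_j}e^{-v^2/2}\,dv$ are algebraically independent over $\Q$.
\end{lemma}

\begin{proof}
Put $\lambda_j=c_j^2/2$, $E_j(z)=e^{-\lambda_jz}$ and
\[
 G_j(z)=\int_0^1e^{-\lambda_jzv^2}\,dv=\sum_{n\ge0}\frac{(-\lambda_j)^n}{2n+1}\,\frac{z^n}{n!}.
\]
These series meet the growth conditions, because $\operatorname{lcm}(1,\ldots,2n+1)$ grows exponentially. They satisfy $E_j'=-\lambda_jE_j$ and $G_j'=(E_j-G_j)/(2z)$. Also
\[
 c_jx\,G_j(x^2)=\sqrt{2\pi}\,\big(\Phi(c_jx)-\tfrac12\big),\qquad E_j(x^2)=e^{-(c_jx)^2/2}.
\]
By Lemma~\ref{lem:phi}, the $G_j$ are algebraically independent over $\CC(z,E_1,\ldots,E_K)$. Apply the Siegel--Shidlovskii theorem to the $E_j$ alone, and then to the $E_j$ and $G_j$ together. The two transcendence degrees differ by $K$, so the numbers $G_j(1)$ are algebraically independent. The integrals in the statement are $c_jG_j(1)$, and each $c_j$ is algebraic and nonzero.
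\end{proof}

\subsection{Exact inference for a noisy stack}

\begin{proof}[Proof of Theorem~\ref{thm:stack}]
Given $M_{1:t}=s$, the variable $X_t$ is Gaussian with mean and variance
\[
 \mu_s=\sum_{i=1}^t\frac{2s_i+1}{4^{t-i+1}},\qquad
 \sigma_t^2=\sigma^2\sum_{i=0}^{t-1}16^{-i}.
\]
The mean is the stack code of $s$, with $s_t$ on top. It lies in $[1/4,1/2)$ if $s_t=0$ and in $[3/4,1)$ if $s_t=1$, and the lower endpoints occur only for strings of length one. Put $c_s=(\mu_s-5/8)/\sigma_t$. Then $c_s$ is negative if $s_t=0$ and positive if $s_t=1$, and $c_s^2$ is rational.

The numbers $c_s^2$ are distinct. Since the codes are distinct, a coincidence would require $\mu_s+\mu_{s'}=5/4$. This forces different top bits, and popping them leaves two codes of length $t-1\ge2$ with sum $1$. But two such codes have sum below $1$ if both have top bit $0$, and above $1$ otherwise. By Lemma~\ref{lem:numbers}, the $2^t$ numbers
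\[
 \gamma_s=\int_0^{c_s}e^{-v^2/2}\,dv
\]
are algebraically independent.

Given the evidence, the bits are independent with odds $\xi_i=\exp((u_i-\frac12)/\nu^2)$. Use $\xi\in(0,\infty)^t$ as the input, which changes neither costs nor null sets. With $\xi^s=\prod_i\xi_i^{s_i}$,
\begin{equation}\label{eq:stack}
 f=\frac12+\frac{\sum_s\gamma_s\xi^s}{\sqrt{2\pi}\,\prod_i(1+\xi_i)} .
\end{equation}
Evaluating the numerator one variable at a time gives the upper bound $O(2^t)$.

For almost every $\xi$, the $\xi_i$ and $\gamma_s$ together are algebraically independent. The numerator in \eqref{eq:stack} has degree $t$, so its coefficients are rational expressions in $\xi$ and its $t$-jet at $\xi$. Thus the field generated by $\xi$, $\sqrt{2\pi}$ and the $t$-jet of $f$ contains every $\gamma_s$. It follows that $\tau_t(f,\xi)\ge2^t-1\ge2^{t-1}$ almost everywhere, and Lemma~\ref{lem:value} gives the first lower bound.

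For the decision problem, let $v=(\xi_1,\ldots,\xi_{t-1})$ and
\[
 B_j(v)=\sum_{s\in\{0,1\}^{t-1}}\gamma_{sj}\,v^s\qquad(j=0,1).
\]
On the positive orthant $B_0<0<B_1$. Hence $f>1/2$ exactly when $\xi_t>h(v)$, where $h=-B_0/B_1$ is positive and analytic. Let $F$ be the field generated by $v$ and the numbers $\gamma_{s1}$. Since $B_0=-hB_1$ has degree below $t$, the field generated over $F$ by the $t$-jet of $h$ at $v$ contains every $\gamma_{s0}$. For almost every $v$, these $2^{t-1}$ numbers are algebraically independent over $F$. Lemma~\ref{lem:decision} gives the second lower bound.
\end{proof}

\subsection{Exact inference in threshold networks}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Cancelling the factors of the likelihood that do not depend on the modes gives
\[
 f(x,u)=\frac{\sum_sw_s(u)\,\Phi(\ell_s(x))}{W(u)},\qquad W=\sum_sw_s,
\]
where $w_s(u)=P(M_{1:t}=s)\exp\big((s\cdot u-|s|^2/2)/\nu^2\big)>0$.

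Fix $u$, and let $F$ be the countable field generated by $\nu$ and the numbers $w_s(u)$. It contains every derivative of $W$ at $u$. For $\alpha\in\{0,\ldots,m-1\}^t$,
\[
 \nu^{2(\alpha_1+\cdots+\alpha_t)}\,\partial_u^\alpha(fW)
 =\sum_s\Big(\prod_is_i^{\alpha_i}\Big)w_s(u)\,\Phi(\ell_s(x)),
\]
with $0^0=1$. The matrix $(\prod_is_i^{\alpha_i})_{\alpha,s}$ is a tensor power of a Vandermonde matrix, so it is invertible over $\Q$. With $N=(m-1)t$, the field generated over $F$ by the $N$-jet of $f$ at $(x,u)$ therefore contains every $\Phi(\ell_s(x))$.

Choose $K_t$ of the $\ell_s$ that are non-constant and distinct up to sign. They keep both properties when restricted to a generic line in $\R^d$. By Lemma~\ref{lem:phi}, the corresponding functions $\Phi(\ell_s)$ are algebraically independent over $\CC$. Their values are then algebraically independent over $F$ for almost every $x$, which gives $\tau_N(f,(x,u))\ge K_t$. The set where this inequality holds is Borel, since it is defined by countably many conditions on the vanishing of analytic functions. Fubini's theorem and Lemma~\ref{lem:value} prove the lower bound.

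The upper bound is backward message passing with equal terms merged. Let $V_n$ be the span of $1$ and the functions $\Phi(\ell_s)$ with $s$ of length $n$. Since $\Phi(-\ell)=1-\Phi(\ell)$, it is spanned by $1$ and $K_n$ of these functions. The operator
\[
 (T_j\beta)(x)=E[\beta(X_i)\mid X_{i-1}=x,\ M_i=j]
\]
fixes $1$ and sends $\Phi(\ell_s)$ to $\Phi(\ell_{js})$, which is a combination of at most two spanning functions of $V_{n+1}$. It can thus be applied to a coefficient vector for $V_n$ at cost $O(1+K_n)$. Let $\lambda_{i,j}$ be the likelihood of $u_i$ in mode $j$, and compute the coefficient vectors of
\[
 \beta_{t,j}=\lambda_{t,j}\Phi(\ell_j),\qquad
 \beta_{i,j}=\lambda_{i,j}\,T_j\sum_kP(M_{i+1}=k\mid M_i=j)\,\beta_{i+1,k}
\]
for $i=t-1,\ldots,1$. Here $\beta_{i,j}\in V_{t-i+1}$. Then $f$ is $\sum_jP(M_1=j)\beta_{1,j}(x)$ divided by the density of the readings, which the forward algorithm finds at cost $O(t)$. The total cost is $O(t+K_1+\cdots+K_t)$.
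\end{proof}

\subsection{Exact inference in switching Kalman filters}

\begin{proof}[Proof of Theorem~\ref{thm:kalman}]
One Kalman update for each prefix of each mode sequence gives the upper bound. For the lower bound it is enough to fix $t$, since a countable union of null sets is null.

Given $M_{1:t}=s$, the evidence is Gaussian with a mean $\bar u_s$ and a positive definite covariance $\Lambda_s$ whose entries are integer polynomials in $\theta$. Put
\[
 Q_s=\tfrac12(u-\bar u_s)^{\mathsf T}\Lambda_s^{-1}(u-\bar u_s),\qquad
 w_s=\frac{P(M_{1:t}=s)}{\sqrt{\det\Lambda_s}}\,e^{-Q_s}.
\]
Then $Q_s\in\Q(\theta,u)$ and $f=W_0/(W_0+W_1)$, where $W_0$ sums the $w_s$ with $s_t=0$ and $W_1$ sums the others. Two specializations of $\theta$ are used below. In both, $\Sigma_j$ and $\Gamma$ are identity matrices, and $C$ has a $1$ in its upper left corner and zeros elsewhere. Write $e_1$ for the first coordinate vector.

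\emph{The weights are algebraically independent.} Set $A_j=2^jI$, $b_j=0$, $\mu_0=e_1$, $\Sigma_{\mathrm{init}}=vI$ and $u=0$, leaving $v>0$ free. The quadratic form of a Gaussian marginal is the minimum of the joint quadratic form over the eliminated variables. Only the first coordinates contribute, so
\[
 2Q_s=\min_{x_0,\ldots,x_t}\Big[\frac{(x_0-1)^2}{v}+\sum_{i=1}^t\big((x_i-2^{s_i}x_{i-1})^2+x_i^2\big)\Big].
\]
The minimum of the sum over $x_1,\ldots,x_t$ is $J_sx_0^2$, where $J$ is $0$ for the empty sequence and
\[
 J_{js}=4^j\,\frac{1+J_s}{2+J_s}\ \in\ [4^j/2,\ 4^j).
\]
These intervals are disjoint, and $J\mapsto(1+J)/(2+J)$ is injective. By induction, the $J_s$ are distinct and positive for sequences of length $t$. Minimizing over $x_0$ gives
\[
 2Q_s=\frac1{v+1/J_s}.
\]
These functions of $v$ have distinct poles. Hence no nontrivial integer combination of the $Q_s(\theta,u)$ is constant. By Lemma~\ref{lem:exp}, the coordinate functions $\theta,u$ and the functions $e^{-Q_s}$ are together algebraically independent, and so their values are algebraically independent over $\Q$ almost everywhere. Each $w_s$ differs from $e^{-Q_s}$ by a nonzero factor algebraic over $\Q(\theta,u)$. Thus, for almost every $(\theta,u)$, the numbers $w_s$ are algebraically independent over $\Q(\theta,u)$.

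\emph{Derivatives separate the weights.} For $\alpha\in\{0,\ldots,m-1\}^t$, let $\partial^\alpha$ differentiate $\alpha_i$ times in the first coordinate $u_{i,1}$ of the $i$th observation. Then $\partial^\alpha w_s=H_{\alpha,s}w_s$, where $H_{\alpha,s}\in\Q(\theta,u)$ is defined for all parameters and evidence. Now set $A_j=0$ and $b_j=je_1$. Given $s$, the first coordinates of the observations are independent with distributions $N(s_i,2)$, and are independent of the other coordinates. So
\[
 H_{\alpha,s}=\prod_{i=1}^tp_{\alpha_i}(u_{i,1}-s_i),
\]
where $p_k$ is a rescaled Hermite polynomial of degree exactly $k$. This is a tensor product of invertible matrices. Hence $\det H$ is a nonzero rational function, and $H$ is invertible almost everywhere.

Take a point $(\theta,u)$ with both properties, and let $F$ be the field generated by $\theta$, $u$ and the $w_s$ with $s_t\ne0$. All derivatives of $W_1$ at $u$ lie in $F$. Put $N=(m-1)t$. Since $W_0=W_1f/(1-f)$, the field generated over $F$ by the $N$-jet of $f$ contains every
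\[
 \partial^\alpha W_0=\sum_{s:\,s_t=0}H_{\alpha,s}w_s.
\]
Inverting $H$ shows that it contains the $m^{t-1}$ weights with $s_t=0$, which are algebraically independent over $F$. So $\tau_N(f,u)\ge m^{t-1}$. By Fubini's theorem, for almost every $\theta$ this holds for almost every $u$, and Lemma~\ref{lem:value} applies.
\end{proof}

\section{Discussion}

The constant cost of inference in Brulé's simulation depends on the posterior having a single component. For the stack, noise in the state or noise in the input is harmless alone, while arbitrarily small amounts of both make exact inference exponential. In particular, any moment-matching filter that uses polynomially many analytic gates of bounded arity returns an inexact marginal for almost every evidence sequence, once $t$ is large.

The closest earlier result is that of Lerner and Parr \cite{LernerParr2001}, who prove NP-hardness for conditional linear Gaussian polytrees. Their theorem covers approximation, which the theorems here do not. For exact inference, the bounds here are unconditional, tight up to polynomial factors, and valid for one fixed network on almost all evidence. Results on the existence of finite-dimensional filters \cite{Sawitzki1981,Chaleyat1984} concern memory rather than work. In discrete time the memory need never be more than linear, since the evidence itself can be stored.

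Transcendence degree is a classical source of lower bounds for polynomials with algebraically independent coefficients, beginning with Motzkin and Belaga \cite[Chapter 5]{BCS1997}. There the coefficients are supplied from outside. Here a network with finitely many parameters, all of which can be rational in Theorems~\ref{thm:stack} and~\ref{thm:threshold}, generates exponentially many of them.

None of the following four restrictions can simply be removed from Theorem~\ref{thm:stack}.
\begin{enumerate}
\item \emph{Exact answers.} Ignoring all but the last $k$ bits changes each $\mu_s$ by less than $4^{-k}$, and the marginal by less than $4^{-k}/\sigma$. Any fixed accuracy therefore takes constant work per step.
\item \emph{Real-valued evidence.} A tree can read $t$ binary observations and return a stored answer.
\item \emph{Limited arity.} One gate of arity $t$, such as an integral whose integrand depends on all the evidence, computes the marginal. The bound remains $2^{t-o(t)}$ for arity $o(t)$.
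\item \emph{Regular gates.} By Kolmogorov's superposition theorem \cite{Kolmogorov1957}, $O(t^2)$ merely continuous gates of arity two suffice on any compact box of inputs.
\end{enumerate}

It remains open whether the bound of Theorem~\ref{thm:kalman} holds for a switching Kalman filter with rational parameters. In that case the exponents $Q_s$ span a space of dimension $O(t^2)$ over $\Q$, so the method gives only a polynomial bound. A discrete child of a continuous parent, the same feature that gives Brulé's networks their computational power, removes this obstacle in Theorems~\ref{thm:stack} and~\ref{thm:threshold}.

\begin{thebibliography}{99}

\bibitem{Lauritzen1992}
S.~L. Lauritzen, ``Propagation of probabilities, means, and variances in mixed graphical association models,'' \emph{Journal of the American Statistical Association}, vol.~87, pp.~1098--1108, 1992.

\bibitem{Lerner2001}
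U.~Lerner, E.~Segal, and D.~Koller, ``Exact inference in networks with discrete children of continuous parents,'' in \emph{Proc. UAI}, 2001. arXiv:1301.2289.

\bibitem{Brule2016}
J.~Brulé, ``The computational power of dynamic Bayesian networks,'' arXiv:1603.06125, 2016.

\bibitem{Siegelmann1995}
H.~T. Siegelmann and E.~D. Sontag, ``On the computational power of neural nets,'' \emph{Journal of Computer and System Sciences}, vol.~50, pp.~132--150, 1995.

\bibitem{Ackerson1970}
G.~A. Ackerson and K.~S. Fu, ``On state estimation in switching environments,'' \emph{IEEE Transactions on Automatic Control}, vol.~15, pp.~10--17, 1970.

\bibitem{Cooper1990}
G.~F. Cooper, ``The computational complexity of probabilistic inference using Bayesian belief networks,'' \emph{Artificial Intelligence}, vol.~42, pp.~393--405, 1990.

\bibitem{LernerParr2001}
U.~Lerner and R.~Parr, ``Inference in hybrid networks: Theoretical limits and practical algorithms,'' in \emph{Proc. UAI}, 2001. arXiv:1301.2288.

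\bibitem{BenOr1983}
M.~Ben-Or, ``Lower bounds for algebraic computation trees,'' in \emph{Proc. STOC}, pp.~80--86, 1983.

\bibitem{Ostrowski1920}
A.~Ostrowski, ``Über Dirichletsche Reihen und algebraische Differentialgleichungen,'' \emph{Mathematische Zeitschrift}, vol.~8, pp.~241--298, 1920.

\bibitem{Burgisser2004}
P.~Bürgisser, ``The complexity of factors of multivariate polynomials,'' \emph{Foundations of Computational Mathematics}, vol.~4, pp.~369--396, 2004.

\bibitem{Ostrowski1946}
A.~Ostrowski, ``Sur les relations algébriques entre les intégrales indéfinies,'' \emph{Acta Mathematica}, vol.~78, pp.~315--318, 1946.

\bibitem{Kolchin1968}
E.~R. Kolchin, ``Algebraic groups and algebraic dependence,'' \emph{American Journal of Mathematics}, vol.~90, pp.~1151--1164, 1968.

\bibitem{Shidlovskii1989}
A.~B. Shidlovskii, \emph{Transcendental Numbers}. De Gruyter, 1989.

\bibitem{Beukers2006}
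F.~Beukers, ``A refined version of the Siegel--Shidlovskii theorem,'' \emph{Annals of Mathematics}, vol.~163, pp.~369--379, 2006.

\bibitem{Sawitzki1981}
G.~Sawitzki, ``Finite dimensional filter systems in discrete time,'' \emph{Stochastics}, vol.~5, pp.~107--114, 1981.

\bibitem{Chaleyat1984}
M.~Chaleyat-Maurel and D.~Michel, ``Des résultats de non existence de filtre de dimension finie,'' \emph{Stochastics}, vol.~13, pp.~83--102, 1984.

\bibitem{BCS1997}
P.~Bürgisser, M.~Clausen, and M.~A. Shokrollahi, \emph{Algebraic Complexity Theory}. Springer, 1997.

\bibitem{Kolmogorov1957}
A.~N. Kolmogorov, ``On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition,'' \emph{Doklady Akademii Nauk SSSR}, vol.~114, pp.~953--956, 1957.

\end{thebibliography}

\end{document}
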